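# The Cost of Gaussian Kernels in Optimal Kernel Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel in kernel Fisher discriminant analysis is often optimized over convex combinations of Gaussian kernels. We ask how much of the Fisher discriminant ratio this loses, compared with optimizing over all isotropic kernels of the same trace. For $m$ training inputs in $\mathbb R^n$, let $\Delta=\sqrt n\,(m^{2/(n+1)}-1)$. We show that the loss is at most a factor $1+C\min\{\Delta,\Delta^2\}$, with $C$ an absolute constant. This follows from a finite form of Schoenberg's theorem: every isotropic Gram matrix is dominated, up to that factor, by the Gram matrix of a Gaussian mixture. For a fixed regularization parameter, large $m$, and $n\le m^{1/10}$, we prove a worst-case lower bound of the same form. Thus, at fixed regularization, the worst-case factor has order $m^{2/(n+1)}$ in fixed dimension, and tends to one exactly when $n/\log^2 m\to\infty$.

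## 1. Introduction

Kernel Fisher discriminant analysis (KFDA) scores a kernel by the largest Fisher discriminant ratio (FDR) available in its feature space. Kim, Magnani and Boyd (2006) showed that maximizing this score over a convex set of kernels is a convex problem. In their experiments, as in much of the kernel learning literature, the set consists of mixtures of Gaussian kernels.

There is a classical reason for this choice. Gaussian mixtures are the only continuous isotropic kernels that are positive semidefinite in every dimension (Schoenberg, 1938). A training set, however, lies in one space $\mathbb R^n$, on which there are many more isotropic kernels. These also form a convex set, with the same symmetries and the same trace normalization. In this paper we ask how much better the optimal kernel in the larger set can be.

We determine the worst-case ratio of the two optimal FDRs over training sets of size $m$. Table 1 gives the answer. The main step is a semidefinite inequality between Gram matrices. It does not involve the labels, so it also applies to other kernel methods.

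*Table 1.* Worst-case ratio of the best isotropic FDR to the best Gaussian mixture FDR, for a fixed regularization parameter $\lambda$ and large $m$. The constants in the lower bounds may depend on $\lambda$.

| Dimension | Worst-case ratio |
|---|---|
| $n\le\log m$ | $\Theta(\sqrt n\,m^{2/(n+1)})$ |
| $\log m\le n\le\log^2m$ | $\Theta((\log m)/\sqrt n)$ |
| $\log^2m\le n\le m^{1/10}$ | $1+\Theta((\log^2m)/n)$ |
| $n\ge m^{1/10}$ | $1+O((\log^2m)/n)$ |

The closest earlier result we know is the quantitative Schoenberg theorem of Diaconis and Freedman (1987). It yields the ratio $1+O(m/n)$, which is near one only when the dimension is much larger than the sample size. We lower this requirement from $n\gg m$ to $n\gg\log^2m$, and show that it cannot be lowered further.

### 1.1. Outline

We recall KFDA and define the worst-case ratio in §2. The upper bound is proved in §3, and matching examples are built in §4. Related work is discussed in §5, and §6 concludes. Two technical estimates are derived in the appendices.

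### 1.2. Notation and Definitions

A training set consists of distinct inputs $x_1,\dots,x_m\in\mathbb R^n$, of which $m_+\ge1$ are labeled $+1$ and $m_-\ge1$ are labeled $-1$. We write $d_{ij}=\|x_i-x_j\|$ and

$$L=\log m,\qquad \nu=n/2,\qquad \Delta=\sqrt n\,(m^{2/(n+1)}-1),\qquad \eta(s)=\min\{s,s^2\}.$$

The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except that a subscript $n$ or $\lambda$ indicates dependence on that parameter. Note that $\Delta\ge L/\sqrt n$ always, and $\Delta\le CL/\sqrt n$ when $n\ge L$.

Let $\mathcal K_{\rm iso}$ be the set of continuous kernels $K(x,z)=\varphi(\|x-z\|)$ on $\mathbb R^n$ with $\varphi(0)=1$. Let $\mathcal K_{\rm gau}\subset\mathcal K_{\rm iso}$ be the set of finite convex combinations of the kernels $e^{-t\|x-z\|^2}$, $t>0$. Schoenberg (1938) showed that the members of $\mathcal K_{\rm iso}$ are the probability mixtures, over $\rho\ge0$, of the *Bessel kernels* $\Omega_n(\rho\|x-z\|)$, where

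$$\Omega_n(\|x\|)=\mathbf E\,e^{i\sigma^Tx},\qquad \Omega_n(r)=\sum_{k\ge0}\frac{\Gamma(\nu)\,(-r^2/4)^k}{k!\,\Gamma(\nu+k)}.\tag{1}$$

Here and below $\sigma$ is uniform on the unit sphere. The Gram matrix of $K$ is $G_K$. Those of the Gaussian and Bessel kernels are $G_t$ and $B_\rho$.

## 2. Kernel Selection in KFDA

### 2.1. The Maximum FDR

Let $a_i=1/m_+$ for positive inputs and $a_i=-1/m_-$ for negative ones. Let $J$ be block diagonal with blocks $m_\pm^{-1/2}(I-\mathbf 1\mathbf 1^T/m_\pm)$. If a function $f$ has values $\mathbf f\in\mathbb R^m$ at the inputs, then $a^T\mathbf f$ is the difference of its class means and $\|J\mathbf f\|^2$ is the sum of its class variances. For $\lambda>0$, the maximum FDR is

$$F^\star_\lambda(K)=\max_{f\in\mathcal H_K\setminus\{0\}}\frac{(a^T\mathbf f)^2}{\|J\mathbf f\|^2+\lambda\|f\|_K^2},\tag{2}$$

where $\mathcal H_K$ is the reproducing kernel Hilbert space. Kim et al. (2006, §3.2) show that

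$$\lambda F^\star_\lambda(K)=a^TG_Ka-a^TG_KJ(\lambda I+JG_KJ)^{-1}JG_Ka.$$

Completing the square, this is

$$\lambda F^\star_\lambda(K)=\min_{v\in\mathbb R^m}\left[(a-Jv)^TG_K(a-Jv)+\lambda\|v\|^2\right].\tag{3}$$

Let $\Sigma_K^\pm$ be the class covariances in the feature space. Taking $f=\sum_ia_iK(x_i,\cdot)$ in (2) and $v=0$ in (3) gives

$$\frac{a^TG_Ka}{\lambda+\|\Sigma_K^++\Sigma_K^-\|}\le F^\star_\lambda(K)\le\frac{a^TG_Ka}{\lambda}.\tag{4}$$

### 2.2. The Worst-Case Ratio

We study

$$R_\lambda(m,n)=\sup\ \frac{\sup_{K\in\mathcal K_{\rm iso}}F^\star_\lambda(K)}{\sup_{K\in\mathcal K_{\rm gau}}F^\star_\lambda(K)},\tag{5}$$

where the outer supremum is over training sets of at most $m$ points in $\mathbb R^n$. Clearly $R_\lambda\ge1$.

## 3. Domination by Gaussian Mixtures

### 3.1. A Finite Schoenberg Theorem

**Theorem 1.** *There is an absolute constant $C$ such that the following holds with $\gamma=1+C\eta(\Delta)$. For any $m\ge2$ distinct points in $\mathbb R^n$ and any $K\in\mathcal K_{\rm iso}$, there is $\tilde K\in\mathcal K_{\rm gau}$ with*

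$$G_K\preceq\gamma\,G_{\tilde K}.$$

*Consequently, $R_\lambda(m,n)\le\gamma$ for every $\lambda>0$.*

The last assertion follows from (3), since $\gamma\ge1$. The matrix inequality also says that every $f\in\mathcal H_K$ agrees at the inputs with some $\tilde f\in\mathcal H_{\tilde K}$ satisfying $\|\tilde f\|_{\tilde K}^2\le\gamma\|f\|_K^2$. For example, the best hard margin over $\mathcal K_{\rm gau}$ is within a factor $\sqrt\gamma$ of the best over $\mathcal K_{\rm iso}$.

### 3.2. Reduction to a Scalar Inequality

Fix a real matrix $U\succeq0$ with trace one, and define

$$\Psi(t)=\sum_{i,j}U_{ij}e^{-td_{ij}^2},\qquad M=\sup_{t>0}\Psi(t).$$

Letting $t\to\infty$ shows that $M\ge1$. Hence

$$\sum_{i,j}|U_{ij}|\le\Big(\sum_i\sqrt{U_{ii}}\Big)^2\le m\le mM.\tag{6}$$

We will prove that, for all $\rho\ge0$,

$$\operatorname{tr}(UB_\rho)\le\gamma_0M,\qquad\gamma_0=1+C\eta(\Delta).\tag{7}$$

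This implies the theorem. Averaging over $\rho$ gives $\operatorname{tr}(UG_K)\le\gamma_0M$, so for $\gamma>\gamma_0$,

$$\min_U\ \sup_{\tilde K\in\mathcal K_{\rm gau}}\operatorname{tr}\big(U(\gamma G_{\tilde K}-G_K)\big)\ge\gamma-\gamma_0>0.$$

The objective is affine in each variable, both sets are convex, and the set of matrices $U$ is compact. By the minimax theorem, $\gamma G_{\tilde K}-G_K$ is positive definite for some $\tilde K$.

By continuity it is enough to prove (7) for $\rho>0$. After rescaling the inputs we may take $\rho=\sqrt{2n}$, and we write $\psi=\operatorname{tr}(UB_{\sqrt{2n}})$. If $n=1$, then (6) gives $\psi\le mM=(1+\Delta)M$, which is (7). We assume $n\ge2$ for the rest of §3.

### 3.3. Complex Bandwidths

The idea is to write the Bessel kernel as an integral of Gaussian kernels with complex $t$. We first show that, for $t=|t|e^{i\theta}$ with $|\theta|<\pi/2$,

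$$|\Psi(t)|\le M\min\{(\cos\theta)^{-\nu},\ e^{L|\theta|}\}.\tag{8}$$

For the first bound, let $S(\omega)=\sum_{i,j}U_{ij}\cos(\omega^T(x_i-x_j))$, which is nonnegative. Then

$$\Psi(t)=(4\pi t)^{-\nu}\int_{\mathbb R^n} e^{-\|\omega\|^2/4t}S(\omega)\,d\omega.$$

With $t'=|t|/\cos\theta$ we have $\operatorname{Re}(1/t)=1/t'$. Therefore $|\Psi(t)|\le(t'/|t|)^\nu\,\Psi(t')\le M(\cos\theta)^{-\nu}$.

For the second bound, the function $\zeta\mapsto\Psi(e^\zeta)$ is bounded by $M$ on the real axis. By (6), it is bounded by $mM$ on the strip $|\operatorname{Im}\zeta|\le\pi/2$. The three lines theorem gives $|\Psi(t)|\le Mm^{2|\theta|/\pi}\le Me^{L|\theta|}$.

For $\tau\in\mathbb R$, define

$$t(\tau)=\frac1{1+i\tau},\qquad w(\tau)=A\,e^{i\nu\tau}(1+i\tau)^{-\nu},\qquad A=\frac{\Gamma(\nu)\,\nu^{1-\nu}e^\nu}{2\pi}.$$

Stirling's formula gives $A\le\sqrt\nu$. Laplace's formula $1/\Gamma(s)=(2\pi i)^{-1}\int e^zz^{-s}dz$, on the line $z=\nu(1+i\tau)$, gives

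$$\int w(\tau)\,t(\tau)^k\,d\tau=\frac{\nu^k\,\Gamma(\nu)}{\Gamma(\nu+k)},\qquad k=0,1,\dots.\tag{9}$$

(These integrals converge absolutely, except that the one with $n=2$, $k=0$ is improper.) Expanding the exponential and comparing with (1), we obtain $\Omega_n(\sqrt{2ns})=\int w(\tau)e^{-st(\tau)}d\tau$ for $s\ge0$. Hence

$$\psi=\int w(\tau)\,\Psi(t(\tau))\,d\tau.\tag{10}$$

Put $\theta=\arctan\tau$. Then $t(\tau)=e^{-i\theta}\cos\theta$ and $|w(\tau)|=A\cos^\nu\theta$, so the first bound in (8) gives

$$|w(\tau)\,\Psi(t(\tau))|\le\sqrt\nu\,M.\tag{11}$$

### 3.4. High Dimension

Suppose $n\ge16L$, so that $\nu>4$. Since $\cos\theta\le e^{-\theta^2/2}$,

$$|w(\tau)|\,d\tau=A\cos^{\nu-2}\theta\,d\theta\le\sqrt\nu\,e^{-\nu\theta^2/4}\,d\theta.\tag{12}$$

Split (10) at $|\theta|=8L/\nu\le1$. By (11), the inner part is at most $CML/\sqrt\nu$. On the outer part $L|\theta|\le\nu\theta^2/8$, so (8) and (12) bound it by $CM$. Thus $\psi\le CM(1+L/\sqrt n)$, which proves (7) when $L\ge\sqrt\nu$.

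When $L<\sqrt\nu$, we use that (9) equals one for both $k=0$ and $k=1$. With $Q(t)=\Psi(t)-\Psi(1)-\Psi'(1)(t-1)$, this gives

$$\psi=\Psi(1)+\int w(\tau)\,Q(t(\tau))\,d\tau.$$

On the disc $|t-1|\le1/(4L)$ we have $|\arg t|\le1/(2L)$, so $|\Psi|\le2M$ by (8). The $k$th Taylor coefficient of $\Psi$ at $1$ therefore has modulus at most $2M(4L)^k$. Also $|t(\tau)-1|=|\sin\theta|\le|\theta|$.

If $|\theta|\le1/(8L)$, summing the Taylor series gives $|Q|\le64ML^2\theta^2$. Otherwise, $|Q|\le M(e^{L|\theta|}+1+8L|\theta|)$. In both cases $|Q|\le CML^2\theta^2e^{L|\theta|}$. By (12),

$$\psi\le M+CML^2\sqrt\nu\int\theta^2e^{\sqrt\nu|\theta|-\nu\theta^2/4}\,d\theta\le M\left(1+CL^2/n\right),$$

which proves (7).

### 3.5. Low Dimension

Suppose $n<16L$. Then $m^{2/(n+1)}\ge e^{1/16}$, so $\eta(\Delta)\ge c\sqrt n\,m^{2/(n+1)}$. Here we use the oscillation of $w$. For all $s\ge0$ and $Y\ge2$,

$$\left|\int_{|\tau|>Y}w(\tau)\,e^{-st(\tau)}\,d\tau\right|\le C\sqrt\nu\,Y^{1/2-\nu};\tag{13}$$

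see Appendix A. In (10), apply (11) for $|\tau|\le Y$. For $|\tau|>Y$, apply (13) with $s=d_{ij}^2$ and sum using (6). This gives

$$\psi\le\sqrt\nu\,M\left(2Y+CmY^{1/2-\nu}\right).$$

For $Y=2m^{2/(n+1)}$ we have $mY^{1/2-\nu}\le Y$, so $\psi\le C\sqrt n\,m^{2/(n+1)}M$. This proves (7) and completes the proof of Theorem 1.

## 4. Worst-Case Examples

The next two results show that Theorem 1 is sharp for KFDA, and hence also as a matrix inequality.

**Theorem 2.** *For every $n\ge1$ and $m\ge2^n$, there is a training set of at most $m$ points in $\mathbb R^n$ on which the ratio in (5) is at least $c_nm^{2/(n+1)}$ for all $\lambda>0$ simultaneously.*

**Theorem 3.** *For every $\lambda>0$ there are $c_\lambda>0$ and $m_\lambda$ such that*

$$R_\lambda(m,n)\ge1+c_\lambda\,\eta(\Delta)\qquad\text{for } m\ge m_\lambda,\quad 1\le n\le m^{1/10}.$$

Theorems 1 and 3 give Table 1. In particular, for fixed $\lambda$ and any sequence $n=n(m)$, we have $R_\lambda\to1$ as $m\to\infty$ if and only if $n/\log^2m\to\infty$.

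### 4.1. Stripes

We prove Theorem 2 with alternating stripes in a box of length about $q^2$ and width $q$, where $q=\lfloor(m/2^n)^{1/(n+1)}\rfloor$. Let

$$T=\Big\{\sum_{j=1}^n\epsilon_j3^j+2\cdot3^{n+1}l\ \Big|\ \epsilon_j\in\{0,1\},\ l=0,\dots,q^2-1\Big\}.$$

The inputs are the $2^nq^{n+1}$ points $(k,\xi)\in T\times\{1,\dots,q\}^{n-1}$, with labels $y=(-1)^k$. The two classes have equal size.

For Gaussian kernels, $y^TG_ty=\psi_1(t)\psi_2(t)^{n-1}$, where

$$\psi_2(t)=\sum_{i,j=1}^qe^{-t(i-j)^2}\le Cq\max\{1,t^{-1/2}\},$$

$$\psi_1(t)=\sum_{k,l\in T}(-1)^{k+l}e^{-t(k-l)^2}=\int_{\mathbb R}\prod_{j=1}^n|1-e^{i3^j\omega}|^2\,|D(\omega)|^2\,\frac{e^{-\omega^2/4t}}{\sqrt{4\pi t}}\,d\omega.$$

Here $D$ is a sum of $q^2$ exponentials with distinct integer frequencies, so $|D|^2$ has integral $2\pi q^2$ over each interval of length $2\pi$.

For $t\le1$, the product is at most $C_n\omega^{2n}$, and $\omega^{2n}e^{-\omega^2/4t}\le C_nt^ne^{-\omega^2/8}$. Hence $\psi_1(t)\le C_nq^2t^{n-1/2}$. For $t\ge1$, the double sum is at most $C_nq^2$. So $y^TG_ty\le C_nq^{n+1}$ for all $t$. Since $a=2y/(2^nq^{n+1})$, (4) gives

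$$\lambda F_\lambda^\star(\tilde K)\le C_nq^{-(n+1)}\qquad\text{for all }\tilde K\in\mathcal K_{\rm gau}.\tag{14}$$

Up to a constant, this is the value for the identity Gram matrix, which merely memorizes the labels.

Now let $K\in\mathcal K_{\rm iso}$ have the spectral probability density

$$\mu(\omega)=Z^{-1}q^2\left(1+q^2\big|\|\omega\|-\pi\big|\right)^{-n-1}.$$

Polar coordinates show that $Z\le C_n$. Fix a smooth compactly supported function $\beta$ equal to one on $[0,2\cdot3^{n+1}]\times[0,1]^{n-1}$, and set

$$f(s,\xi)=\cos(\pi s)\,\beta(s/q^2,\xi/q).$$

This function equals the label at every input. Its Fourier transform is $\frac12q^{n+1}\sum_\pm\hat\beta(\zeta^\pm)$, where $\omega=(\omega_1,\omega')$ and $\zeta^\pm=(q^2(\omega_1\mp\pi),\,q\omega')$. For either sign,

$$q^2\big|\|\omega\|-\pi\big|\le q^2|\omega_1\mp\pi|+q^2\|\omega'\|^2\le\|\zeta^\pm\|+\|\zeta^\pm\|^2.$$

Since $\hat\beta$ decays faster than any power, changing variables to $\zeta^\pm$ gives

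$$\|f\|_K^2=(2\pi)^{-2n}\int\frac{|\hat f|^2}{\mu}\le C_n\,q^{-2}\,q^{2(n+1)}\,q^{-(n+1)}=C_nq^{n-1}.$$

As $J\mathbf f=0$ and $a^T\mathbf f=2$, (2) gives $\lambda F_\lambda^\star(K)\ge c_nq^{-(n-1)}$. Dividing by (14) gives the ratio $c_nq^2$, which proves Theorem 2.

### 4.2. From Densities to Training Sets

Theorem 3 requires constants independent of $n$. We reduce it to the simpler quantity

$$R_\infty(m,n)=\sup\ \frac{a^TB_\rho a}{\sup_{t>0}a^TG_ta},$$

where the supremum is over $\rho>0$ and training sets of at most $m$ points. For $n\ge2$ and any integer $k\ge1$, we claim that

$$R_\lambda(km,n)\ge\frac{k\lambda}{k\lambda+2}\,R_\infty(m,n).\tag{15}$$

Take the union of $k$ translates of a training set, and let their mutual distances tend to infinity. Since $\Omega_n(r)\to0$ as $r\to\infty$, the Bessel Gram matrix becomes block diagonal. Each class covariance has norm at most that of the class Gram matrix divided by $km_\pm$, hence at most $1/k+o(1)$. By (4), the Bessel FDR is at least $a^TB_\rho a/(k\lambda+2)-o(1)$.

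Let $M_0=\sup_ta^TG_ta$. As $\mathbf 1^Ta=0$, there is $t_0>0$ with $a^TG_ta\le M_0/k$ for $t\le t_0$. By the triangle inequality in the feature space, the corresponding quadratic form for the union obeys the same bound. For $t\ge t_0$, the interactions between translates vanish uniformly, so that form is at most $M_0/k+o(1)$. By (4), every Gaussian mixture has FDR at most $M_0/(k\lambda)+o(1)$. This proves (15).

Next we pass from points to densities. For a finite complex measure $u$ with Fourier transform $\hat u$, define the seminorms

$$b_\rho(u)^2=\mathbf E|\hat u(\rho\sigma)|^2,\qquad g_t(u)^2=\mathbf E\,b_{\sqrt{2t\chi}}(u)^2,\qquad g(u)=\sup_{t>0}g_t(u),$$

where $\chi$ is chi-squared with $n$ degrees of freedom. For $u=\sum_ia_i\delta_{x_i}$, we have $b_\rho(u)^2=a^TB_\rho a$ and $g_t(u)^2=a^TG_ta$. If $u\ne0$ is a real integrable function with $\int u=0$, then random sampling gives, for $\rho>0$,

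$$R_\infty(m,n)^{1/2}\ge\frac{b_\rho(u)-\varepsilon}{g(u)+\varepsilon},\qquad\varepsilon=\frac{C\|u\|_1}{\sqrt m};\tag{16}$$

see Appendix B.

We therefore want functions $u$, with $\|u\|_1$ not too large, for which $\rho\mapsto b_\rho(u)$ has a narrow peak. Every Gaussian kernel averages such a peak down. Precisely, if $s,N>0$ and $W=\log(s\chi)$, then

$$\mathbf E\,\frac1{1+N^2\min\{1,W^2\}}\le\frac1{1+c\,\eta(N/\sqrt n)}.\tag{17}$$

To see this, put $\delta=N/\sqrt n$. The density of $W$ is at most $\nu^\nu e^{-\nu}/\Gamma(\nu)\le\sqrt n$. For $\delta\ge10$, the left side of (17) is at most $\pi/\delta+N^{-2}\le5/\delta$. For $\delta<10$, we use that $|W|\ge1/(4\sqrt n)$ with probability at least $1/2$, which bounds the left side by $1-c\delta^2$.

### 4.3. Concentric Clouds

We show that, for all $n$ and all $m$ above an absolute constant,

$$R_\infty(m,n)\ge(1-Cm^{-1/5})\left(1+c\,\eta(L/\sqrt n)\right).\tag{18}$$

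Let $N\ge3$ be the largest odd integer not exceeding $L/10$. Let $T_N$ be the Chebyshev polynomial, and put $P(s)=\pm T_N(s)/(Ns)$, with the sign chosen so that $P(0)=1$. Then

$$P(s)=\prod_{j=1}^{(N-1)/2}\left(1-\frac{s^2}{\sin^2(j\pi/N)}\right).$$

For $|s|\le\sin(\pi/N)$, this gives $0\le P(s)\le1-N^2s^2/\pi^2$. On the rest of $[-1,1]$ we have $N|s|\ge2$ and $|P(s)|\le1/(N|s|)$. Hence

$$P(s)^2\le(1+N^2s^2/\pi^2)^{-1},\qquad|s|\le1.\tag{19}$$

Write $p(z)=4z(1-z)P(2z-1)=\sum_{k\ge1}p_kz^k$. By the Chebyshev recurrence, the absolute values of the coefficients of $T_N$ sum to at most $3^N$. So

$$\sum_k|p_k|\le8\cdot3^N3^{N-1}/N\le9^N\le m^{1/4}.$$

Let $u=\sum_kp_ku_k$, where $u_k$ is the density of $\mathcal N(0,2kI)$. Then $\hat u(\omega)=p(e^{-\|\omega\|^2})$, so $\int u=0$ and $b_\rho(u)=|p(e^{-\rho^2})|$. The last quantity equals one at $\rho^2=\log2$.

With $W=\log(\rho^2/\log2)$, we have $|2e^{-\rho^2}-1|\ge c\min\{1,|W|\}$. By (19) and (17),

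$$g(u)^2\le\bar g^2:=\left(1+c\,\eta(L/\sqrt n)\right)^{-1}.$$

In (16) we have $\varepsilon\le Cm^{-1/4}$ and $\varepsilon/\bar g\le Cm^{-1/4}\sqrt L\le Cm^{-1/5}$. This proves (18).

### 4.4. A Beam

We show that, whenever $m^{2/(n+1)}$ exceeds an absolute constant,

$$R_\infty(m,n)\ge c\sqrt n\,m^{2/(n+1)}.\tag{20}$$

Let $\kappa$ exceed a large absolute constant, and put

$$\alpha=\kappa n,\qquad H(\rho)=\mathbf E\,e^{-2\alpha\|\rho\sigma-e_1\|^2},$$

where $e_1$ is the first unit vector. A volume comparison shows that $2n(3/r)^{n-1}$ caps of radius $r\le1$ cover the sphere, so each has probability at least $c^nr^{n-1}$. Taking $r=\kappa^{-1/2}$ gives

$$H(1)\ge c^n\kappa^{-(n-1)/2}>e^{-\alpha/2}.\tag{21}$$

Since $H(\rho)\le e^{-2\alpha(\rho-1)^2}$, the function $H$ attains its maximum $\bar b^2$ at some $\rho_0\in(1/2,3/2)$. With $\operatorname{sinc}s=(\sin s)/s$, define $v$ by

$$\hat v(\omega)=e^{-\alpha\|\omega-e_1\|^2}\operatorname{sinc}\big(\alpha(\|\omega\|^2-\rho_0^2)\big)=\frac12\int_{-1}^1e^{-\alpha\|\omega-e_1\|^2+i\tau\alpha(\|\omega\|^2-\rho_0^2)}\,d\tau.$$

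The integrand is $e^{-z\|\omega-e_1\|^2}$, with $z=\alpha(1-i\tau)$, times a unimodular factor with affine phase. Its inverse Fourier transform has $L^1$ norm $(|z|/\operatorname{Re}z)^{n/2}$. Thus $\|v\|_1\le2^{n/4}$.

We have $b_{\rho_0}(v)=\bar b$ and

$$b_\rho(v)^2\le\frac{2\bar b^2}{1+\alpha^2(\rho^2-\rho_0^2)^2}.$$

With $W=\log(\rho^2/\rho_0^2)$, we have $|\rho^2-\rho_0^2|\ge\min\{1,|W|\}/8$. So (17) gives

$$g(v)^2\le\bar g^2:=\frac{C\bar b^2}{\kappa\sqrt n}.$$

Both $b_\rho^2$ and $g_t^2$ are additive over real and imaginary parts, since the kernels are real and symmetric. Hence one of the two parts, call it $v_1$, has $b_{\rho_0}(v_1)\ge\bar b/\sqrt2$ and $g(v_1)\le\bar g$. Moreover $|\int v_1|=\lim_{t\to0}g_t(v_1)\le\bar g$. Subtract from $v_1$ the multiple $\int v_1$ of any probability density. The result $u$ satisfies

$$\textstyle\int u=0,\qquad b_{\rho_0}(u)\ge\bar b/\sqrt2-\bar g,\qquad g(u)\le2\bar g,\qquad\|u\|_1\le2^{1+n/4}.$$

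By (21), the error in (16) satisfies

$$\frac{\varepsilon^2}{\bar g^2}\le\frac{C\,2^{n/2}\,\kappa\sqrt n}{m\,c^n\kappa^{-(n-1)/2}}\le\frac{(C'\kappa)^{(n+1)/2}}m$$

for an absolute constant $C'$. Choose $\kappa=m^{2/(n+1)}/C'$. Then $\varepsilon\le\bar g$, and $\bar g\le\bar b/10$ because $\kappa$ is large. So (16) gives $R_\infty\ge\bar b^2/(36\bar g^2)\ge c\kappa\sqrt n$, which is (20).

### 4.5. Combining the Examples

We now prove Theorem 3. For $n=1$ it follows from Theorem 2, so let $n\ge2$. Let $C_\lambda$ be a sufficiently large constant.

Suppose $m^{2/(n+1)}\ge C_\lambda$. Use (15) with $k=\lceil2/\lambda\rceil$ translates, and (20) with $\lfloor m/k\rfloor$ points. This gives $R_\lambda(m,n)\ge(c/k)\sqrt n\,m^{2/(n+1)}\ge2$. Hence $R_\lambda-1\ge R_\lambda/2\ge c_\lambda\Delta$.

Suppose instead that $m^{2/(n+1)}<C_\lambda$. Then $\Delta\le2C_\lambda L/\sqrt n$, because $e^s-1\le se^s$. Use (15) with $k=\lfloor\sqrt m\rfloor$ translates, and (18) with $k$ points. For $m\ge m_\lambda$ this gives

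$$R_\lambda(m,n)\ge(1-Cm^{-1/10})\left(1+c\,\eta(L/\sqrt n)\right).$$

Since $n\le m^{1/10}$, we have $\eta(L/\sqrt n)\ge\min\{1,L^2m^{-1/10}\}$. For large $m$ the first factor can therefore be absorbed by decreasing $c$. So $R_\lambda\ge1+c\,\eta(L/\sqrt n)\ge1+c_\lambda\eta(\Delta)$, as claimed.

## 5. Related Work

Learning over Gaussian kernels of all bandwidths has been studied by Micchelli and Pontil (2005) and Ying and Zhou (2007), among others. Larger spectral families are used in geostatistics (Shapiro & Botha, 1991) and in Gaussian process regression (Wilson & Adams, 2013). We know of no earlier worst-case comparison between the optimal values over $\mathcal K_{\rm iso}$ and $\mathcal K_{\rm gau}$.

Diaconis and Freedman (1987) show that a coordinate of $\sqrt n\,\sigma$ is within $O(1/n)$ of a standard normal in total variation. Every isotropic kernel is therefore within $O(1/n)$ of a Gaussian mixture, entry by entry. The Gram matrices then differ by $O(m/n)$ in norm, and adding a narrow Gaussian gives the factor $1+O(m/n)$ quoted in §1. Demni and Kadri (2024) prove pointwise inequalities between Bessel and Gaussian kernels. Golinskii, Malamud and Oridoroga (2015) study isotropic kernels that cease to be positive semidefinite in the next dimension.

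Several of our tools are borrowed. The exponent $2/(n+1)$ comes from Fourier restriction theory. The splitting in §3.5 adapts the argument of Tomas (1975), and the examples in §4.1 and §4.4 adapt Knapp's example (see Stein, 1993). The uniform sampling bound behind (16) is known (Ying & Campbell, 2008; Sriperumbudur et al., 2009), and we include a short proof for completeness.

## 6. Conclusions

Restricting isotropic kernel selection to Gaussian mixtures costs a vanishing fraction of the FDR, on every training set, once the dimension is large compared with $\log^2m$. At fixed regularization this threshold is sharp. In fixed dimension the cost can be a factor of order $m^{2/(n+1)}$, and a striped training set shows this for every regularization parameter.

These results concern the training criterion in the worst case, and do not bound test error. Two cases remain open. In growing dimension we have proved the lower bound for fixed $\lambda$, but not uniformly as $\lambda\to0$. For $n>m^{1/10}$ we have shown that $R_\lambda-1=O((\log^2m)/n)$, without a matching lower bound.

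## References

Demni, N., & Kadri, H. (2024). Orthogonal random features: Explicit forms and sharp inequalities. *Transactions on Machine Learning Research*. arXiv:2310.07370.

Diaconis, P., & Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, *23*, 397–423.

Golinskii, L., Malamud, M., & Oridoroga, L. (2015). Radial positive definite functions and Schoenberg matrices with negative eigenvalues. arXiv:1502.07179.

Kim, S.-J., Magnani, A., & Boyd, S. (2006). Optimal kernel selection in kernel Fisher discriminant analysis. *Proceedings of the 23rd International Conference on Machine Learning*.

Micchelli, C., & Pontil, M. (2005). Learning the kernel function via regularization. *Journal of Machine Learning Research*, *6*, 1099–1125.

O'Donnell, R. (2014). *Analysis of Boolean functions*. Cambridge University Press.

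Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Annals of Mathematics*, *39*, 811–841.

Shapiro, A., & Botha, J. (1991). Variogram fitting with a general class of conditionally nonnegative definite functions. *Computational Statistics & Data Analysis*, *11*, 87–96.

Sriperumbudur, B., Fukumizu, K., Gretton, A., Lanckriet, G., & Schölkopf, B. (2009). Kernel choice and classifiability for RKHS embeddings of probability distributions. *Advances in Neural Information Processing Systems*, 22.

Stein, E. M. (1993). *Harmonic analysis*. Princeton University Press.

Tomas, P. (1975). A restriction theorem for the Fourier transform. *Bulletin of the American Mathematical Society*, *81*, 477–478.

Wilson, A., & Adams, R. (2013). Gaussian process kernels for pattern discovery and extrapolation. *Proceedings of the 30th International Conference on Machine Learning*.

Ying, Y., & Campbell, C. (2008). *Bounds for learning the kernel: Rademacher chaos complexity*. Technical report, University of Bristol.

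Ying, Y., & Zhou, D.-X. (2007). Learnability of Gaussians with flexible variances. *Journal of Machine Learning Research*, *8*, 249–276.

## A. Derivation of (13)

We use van der Corput's lemma (Stein, 1993, Chapter VIII, §1.2). Let $\phi$ be real and smooth on an interval $I$, with $|\phi^{(k)}|\ge\kappa>0$. Suppose that $k=2$, or that $k=1$ and $\phi'$ is monotone. Then, for smooth $f$,

$$\Big|\int_Ie^{i\phi}f\Big|\le C\kappa^{-1/k}\Big(\sup_I|f|+\int_I|f'|\Big).$$

The integrand in (13) is $Ae^{i\phi}f$, where

$$f(\tau)=(1+i\tau)^{-\nu}e^{-s/(1+\tau^2)},\qquad\phi(\tau)=\nu\tau+s\,h(\tau),\qquad h(\tau)=\frac\tau{1+\tau^2}.$$

Let $I\subset[X,2X]$ with $X\ge2$. On $I$, the first factor of $f$ has modulus and total variation at most $X^{-\nu}$. The second is monotone with values in $[0,1]$. So $\sup_I|f|+\int_I|f'|\le3X^{-\nu}$. Also, on $I$,

$$|h'|=\frac{\tau^2-1}{(1+\tau^2)^2}\le X^{-2},\qquad h''=\frac{2\tau(\tau^2-3)}{(1+\tau^2)^3}\ge cX^{-3}.$$

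If $s\le X^2/2$, then $\phi'$ is monotone and $\phi'\ge\nu-1/2\ge1/2$. Otherwise $\phi''\ge c/X$. In both cases the integral over $I$ has modulus at most $CAX^{1/2-\nu}$. Sum over $X=2^jY$, $j\ge0$; since $\nu\ge1$, the geometric series has ratio at most $2^{-1/2}$. The integral over $\tau<-Y$ is the complex conjugate of that over $\tau>Y$, and (13) follows.

## B. Derivation of (16)

Write $u=\frac12\|u\|_1(P_+-P_-)$, where $P_\pm$ are probability densities. Draw $N=\lfloor m/2\rfloor$ independent points from each to form the two classes; the points are almost surely distinct. By the triangle inequality, it suffices to show that each empirical measure $\hat P$ satisfies

$$\mathbf E\,b_\rho(\hat P-P)^2+\mathbf E\,g(\hat P-P)^2\le C/N,$$

since some sample then makes all four errors at most $C/\sqrt N$.

The first term is the variance of a mean of $N$ independent unit vectors in the feature space, so it is at most $1/N$. For the second, symmetrization with independent signs $\epsilon_i$ gives

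$$\mathbf E\,g(\hat P-P)^2\le\frac4{N^2}\,\mathbf E\sup_{t>0}\sum_{i,j}\epsilon_i\epsilon_je^{-td_{ij}^2}.$$

Condition on the points and order the pairs $i<j$ by increasing distance. Let $S_k$ be the sum of $\epsilon_i\epsilon_j$ over the first $k$ pairs. By Abel summation, the supremum is at most $N+2\max_k|S_k|$.

Each $S_k$ is a sum over dyadic blocks of pairs, with at most one block of each length $2^l\le N^2$. A block sum is a polynomial of degree two in the signs, with second moment $2^l$. Bonami's inequality states that $\mathbf EX^4\le81(\mathbf EX^2)^2$ for such polynomials (O'Donnell, 2014, §9.1). There are at most $N^22^{-l}$ blocks of length $2^l$, so

$$\mathbf E\max_k|S_k|\le\sum_{2^l\le N^2}\left(81N^22^l\right)^{1/4}\le CN.$$

The second term is therefore at most $C/N$, which proves (16).
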